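\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A sharp threshold for the Kolmogorov $n$-width of reachable sets
of the bilinear Schr\"odinger equation on an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many linear dimensions are needed to approximate the reachable
set of a quantum particle in a one-dimensional box when the bound on the control
is large. The time $T>0$, the unit initial state in $L^2(0,1)$, and the exponent
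$1<p\le\infty$ are arbitrary but fixed, and the single control satisfies
$\|u\|_{L^p(0,T)}\le r$. The dipolar moment $\mu\in C^2[0,1]$ is assumed to
satisfy $\mu'\ne0$ almost everywhere and $\mu'(0)+\mu'(1)\ne0$. Put
$\Lambda_r=\pi^{-1}rT^{1/q}\|\mu'\|_{L^q(0,1)}$, where $1/p+1/q=1$. As
$r\to\infty$ and $n/\Lambda_r\to x$, the Kolmogorov $n$-width of the reachable
set tends to zero if $x>1$, and its lower limit is at least $\sqrt{1-x}$ if
$x<1$. Under the same assumptions, we obtain the exact asymptotics of the least
$L^p$ norm of a control that lifts the particle above the $n$-th energy level in
time $T$ with a prescribed probability in $(0,1)$.
\end{abstract}

\noindent\textbf{Novelty statement.} For $1<p\le\infty$, fixed $T$, and
$r\to\infty$, the paper establishes:
\begin{itemize}
\item an upper estimate of the number of reachable energy levels, for every
nonconstant $\mu\in C^2[0,1]$;
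\item a matching lower estimate, valid for all approximating subspaces, under the
above conditions on $\mu'$;
\item the asymptotic cost of exciting high levels, including its constant, under
the same conditions.
\end{itemize}

\section{Introduction}

The Kolmogorov $n$-width of a reachable set is the best accuracy with which the
states produced by a control system can be represented in an $n$-dimensional
linear space. It therefore limits every reduced-order model based on linear
projection. Zuyev, Feng, and Benner~\cite{ZFB} estimated this width for bilinear
systems $\dot x=(A+uB)x$ with $\|u\|_{L^2(0,T)}\le r$. One of their examples is
the Schr\"odinger equation for a particle in a box. In that example, their
estimate requires $\|B\|r\sqrt T<1$, so the control acts as a perturbation of the
free motion.

We ask about the opposite regime: \emph{how many dimensions does the reachable
set occupy when $r$ is large?} For $1<p\le\infty$, controls with
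$\|u\|_{L^p(0,T)}\le r$, and a dipolar moment satisfying condition~\eqref{H}
below, the answer is
\begin{equation}\label{Lambda}
\Lambda_r=\frac{r\,T^{1/q}}{\pi}\,\|\mu'\|_{L^q(0,1)},
\qquad \frac1p+\frac1q=1 .
\end{equation}
More precisely, the least dimension giving accuracy $\varepsilon\in(0,1)$ lies
between $(1-\varepsilon^2-o(1))\Lambda_r$ and $(1+o(1))\Lambda_r$ as
$r\to\infty$, for every fixed time $T>0$ and every fixed unit initial state.
Formula~\eqref{Lambda} is of Weyl type. It is the area, divided by $2\pi$, of the
region of the classical phase space where the momentum is at most
$rT^{1/q}\|\mu'\|_{L^q}$ in modulus. Its role is similar to that of the number
$2WT$ for time- and band-limited signals~\cite{LPo}.

Section~\ref{sec_aux} introduces the control system and two auxiliary lemmas. The
upper estimate is proved in Section~\ref{sec_upper}. The lower estimate takes
three steps. The particle is localized near a point in Section~\ref{sec_conc} and
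accelerated at an almost maximal rate in Section~\ref{sec_acc}. In
Section~\ref{sec_lower}, we show that no subspace of smaller dimension can
approximate all the states produced in this way. The two estimates are combined
in Section~\ref{sec_appl} and compared with earlier work in
Section~\ref{sec_concl}.

\section{Notations and auxiliary results}\label{sec_aux}

Let $H=L^2((0,1);\mathbb C)$. Dimensions are counted over $\mathbb C$. As
in~\cite{ZFB}, for $S\subset H$ we write $D_n(S)$ for the infimum of
$\sup_{\psi\in S}\dist(\psi,X)$ over the linear subspaces $X$ of dimension at
most $n$, and $d_n(S)$ for the same infimum over affine subspaces. Then
$D_{n+1}(S)\le d_n(S)\le D_n(S)$.

We consider the control system (see, e.g.,~\cite{BL})
\begin{equation}\label{sys}
i\partial_t\psi=-\partial_z^2\psi-u(t)\mu(z)\psi,\quad z\in(0,1),\qquad
\psi(t,0)=\psi(t,1)=0,\qquad \psi(0,\cdot)=\psi_0 .
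\end{equation}
Throughout, $\mu\in C^2[0,1]$ is real and nonconstant, $\|\psi_0\|=1$, $T>0$, and
$1<p\le\infty$. All these data are fixed. Solutions are understood in the mild
sense, and the propagators are unitary. We put
\[
K_r=\{u\in L^p((0,T);\R): \|u\|_{L^p}\le r\},\qquad
\mathcal R_r=\{\psi(T): u\in K_r\}.
\]
The normalized Dirichlet eigenfunctions are denoted by $e_1,e_2,\dots$, and
$\Pi_n$ is the orthogonal projection onto the span of $e_1,\dots,e_n$. For the
lower estimate, we assume that
\begin{equation}\label{H}
\mu'(z)\ne0\ \text{ for almost every } z,\qquad \mu'(0)+\mu'(1)\neq0. \tag{H}
\end{equation}
This condition holds for $\mu(z)=z$, for $\mu(z)=z^2$, and on an open dense
subset of $C^2[0,1]$.

All proofs are carried out after the rescaling $z\mapsto\pi z$,
$t\mapsto\pi^2t$, $u\mapsto\pi^{-2}u$. It turns the interval into $(0,\pi)$,
preserves $rT^{1/q}$, and divides $\mu'$ by $\pi$. We extend $\mu$ to an even
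function on $\T=\R/2\pi\Z$. The derivative $\mu'$ may jump at the points of
$\pi\Z$, but $|\mu'|$ is continuous on $\T$. Let $\av(f)$ be the mean value of
$f$ over $\T$, and let $|f|_q$ be the $L^q$ norm for the normalized measure on
$\T$. In the new variables,
\[
\Lambda:=\Lambda_r=rT^{1/q}|\mu'|_q,\qquad e_j(z)=\sqrt{2/\pi}\,\sin jz .
\]
With $P=-i\partial_z$, the solutions of~\eqref{sys} are the restrictions of the
odd solutions of
\begin{equation}\label{circle}
i\partial_t\phi=(P^2-u(t)\mu)\phi\quad\text{on }\T .
\end{equation}
We write $\langle A\rangle=\langle A\phi,\phi\rangle$, and $\hat\phi_j$ for the
coefficients of $\phi$ in the basis $e^{ijz}/\sqrt{2\pi}$. If $\phi$ is any
solution of~\eqref{circle}, then
\begin{equation}\label{odd}
\phi(t,z)-\phi(t,-z)=i\sum_{j\ge1}\bigl(\hat\phi_j(t)-\hat\phi_{-j}(t)\bigr)e_j(z)
\end{equation}
solves the Dirichlet problem. Along solutions of~\eqref{circle}, we have the
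identity
\begin{equation}\label{heis}
\frac d{dt}\langle A\rangle=\langle\dot A\rangle+i\langle[P^2,A]\rangle
+iu\langle[A,\mu]\rangle .
\end{equation}
It will be used only for $H^1$ solutions and for operators built from $e^{ihz}$,
$h\in\Z$, and bounded functions of $P$. The letter $C$ denotes constants
independent of $r$, $u$, and $t$.

\begin{lemma}\label{lem_mom}
Let $\phi$ solve~\eqref{circle} with $\phi(0)\in H^1(\T)$, and let $k(t)$ be a
real $C^1$ function. Then
\[
\|(P-k(t))\phi(t)\|\le\|(P-k(0))\phi(0)\|
+\int_0^t\|(u(s)\mu'-\dot k(s))\phi(s)\|\,ds .
\]
\end{lemma}

\begin{proof}
Multiplication by $\mu$ is bounded on $H^1(\T)$, so the solution stays in this
space. The function $(P-k)\phi$ solves~\eqref{circle} with the additional source
$i(u\mu'-\dot k)\phi$. The assertion follows from Duhamel's formula.
\end{proof}

\begin{lemma}\label{lem_comm}
Let $b$ range over a bounded subset of $C_c^\infty(\R)$, let $M,\Lambda\ge1$, and
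put $\Sigma=\{z\in\T:\dist(z,\pi\Z)\le M/\Lambda\}$. Then:
\begin{enumerate}
\item[1)] $\|[b(P/\Lambda),m]\|\le C\Lambda^{-1}\|m'\|_\infty$ for each Lipschitz
function $m$ on $\T$;
\item[2)] if $E=i\Lambda[b(P/\Lambda),\mu]-\mu'\,b'(P/\Lambda)$ or
$E=[b(P/\Lambda),\mu']$, then
\[
|\langle E\phi_1,\phi\rangle|\le C\bigl(\Lambda^{-1}+M^{-1}+\|\one_\Sigma\phi\|\bigr)
\quad\text{for }\|\phi_1\|,\|\phi\|\le1 .
\]
\end{enumerate}
The constant $C$ does not depend on $M$ or $\Lambda$.
\end{lemma}

\begin{proof}
Write $b(P/\Lambda)=\int\check b(\eta)e^{i\eta P/\Lambda}d\eta$, where $\check b$
is a Schwartz function and $e^{i\eta P/\Lambda}$ is the translation by
$\eta/\Lambda$. Then
\[
[b(P/\Lambda),m]=\int\check b(\eta)\bigl(m(z+\eta/\Lambda)-m(z)\bigr)
e^{i\eta P/\Lambda}d\eta,
\]
which gives part~1). Both operators of part~2) have the form
$\int\check b(\eta)a(z,\eta)e^{i\eta P/\Lambda}d\eta$ with $|a|\le C(1+|\eta|)$.
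If $z\notin\Sigma$ and $|\eta|\le M$, then the segment from $z$ to
$z+\eta/\Lambda$ avoids $\pi\Z$, and Taylor's formula gives
$|a|\le C(1+\eta^2)/\Lambda$. This region contributes $C/\Lambda$. The regions
$|\eta|>M$ and $z\in\Sigma$ contribute $C/M$ and $C\|\one_\Sigma\phi\|$,
respectively.
\end{proof}

\section{Upper estimate of the $n$-width}\label{sec_upper}

The force acting on the particle is $u\mu'$. A fast particle crosses the box many
times, so it experiences an average of $\mu'$ rather than its maximum. We first
show that this averaging cannot be prevented by any admissible control. In this
section, $\phi$ is a solution of~\eqref{circle} with a fixed unit initial value
in $H^1(\T)$, and all limits as $r\to\infty$ are uniform in $u\in K_r$. Note that
$\|u\|_{L^1}\le C\Lambda$, and hence $\|P\phi(t)\|\le C\Lambda$ for large $r$ by
Lemma~\ref{lem_mom}.

\begin{lemma}\label{lem_equi}
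Let $b_t(\xi)$, $t\in[0,T]$, be real functions, possibly depending on $r$ and
$u$, that stay in a fixed bounded subset of $C_c^\infty(\R\setminus\{0\})$.
Assume that they are absolutely continuous in $t$ and that
$\int_0^T\sup_\xi|\partial_tb_t|\,dt\le C$. Then, for each $\chi\in C(\T)$,
\[
\int_0^T\!\!\int_\T(\chi-\av(\chi))\,|b_t(P/\Lambda)\phi|^2\,dz\,dt\to0 .
\]
\end{lemma}

\begin{proof}
By uniform approximation, it suffices to consider $\chi=e^{ihz}$ with $h\ne0$.
Put $a_t(\xi)=b_t(\xi)^2/(2h\xi)$ and $Q=\Lambda^{-1}e^{ihz}a_t(P/\Lambda)$.
Since $[P^2,e^{ihz}]=e^{ihz}(2hP+h^2)$, we have
\[
[P^2,Q]=e^{ihz}b_t(P/\Lambda)^2+h^2Q .
\]
Moreover, $\|Q\|+\int_0^T\|\dot Q\|dt\le C/\Lambda$, and
$\|[Q,\mu]\|\le C/\Lambda^2$ by Lemma~\ref{lem_comm}. Integrating~\eqref{heis},
we get $\int_0^T\langle e^{ihz}b_t(P/\Lambda)^2\rangle dt=O(1/\Lambda)$. Finally,
$\|[b_t(P/\Lambda),e^{ihz}]\|=O(1/\Lambda)$.
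\end{proof}

\begin{lemma}\label{lem_wall}
For each fixed $M$, we have $\int_0^T\|\one_\Sigma\phi\|^2dt\to0$.
\end{lemma}

\begin{proof}
Fix a small $\gamma>0$, and write $1=b^0+b^1+b^2$ with nonnegative smooth
functions. Here $b^0$ is supported in $|\xi|\le\gamma$, $b^2$ is supported in
$|\xi|\ge1/\gamma$, and $b^1\in C_c^\infty(\R\setminus\{0\})$. The
Cauchy--Schwarz inequality gives
$\|b^0(P/\Lambda)\phi\|_\infty^2\le C(\gamma\Lambda+1)$, so that
$\|\one_\Sigma b^0(P/\Lambda)\phi\|^2\le CM(\gamma+\Lambda^{-1})$. Next,
$\|b^2(P/\Lambda)\phi\|\le\gamma\|P\phi\|/\Lambda\le C\gamma$. Take a continuous
$\chi\ge0$ that equals $1$ near $\pi\Z$ and has $\av(\chi)\le\gamma$. By
Lemma~\ref{lem_equi},
$\int_0^T\|\one_\Sigma b^1(P/\Lambda)\phi\|^2dt\le T\gamma+o(1)$. It remains to
let $r\to\infty$ and then $\gamma\to0$.
\end{proof}

\begin{theorem}\label{thm_upper}
Let $\mu\in C^2[0,1]$ be real and nonconstant, $1<p\le\infty$, and $\delta>0$. If
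$n=n(r)\ge(1+\delta)\Lambda_r$, then
\[
d_n(\mathcal R_r)\le D_n(\mathcal R_r)\le
\sup_{u\in K_r}\|\psi(T)-\Pi_n\psi(T)\|\to0\quad\text{as }r\to\infty .
\]
\end{theorem}

\begin{proof}
By unitarity and density, we may assume that $\psi_0\in H_0^1$. Let $\phi$ be the
normalized odd extension of $\psi$. Put $U=rT^{-1/p}$, so that
$\Lambda=UT|\mu'|_q$, and define
\[
\kappa(t)=\frac1T\int_0^t\Bigl(\frac{|u(s)|^p}{pU^p}+\frac1q\Bigr)ds,\qquad
\chi(z)=\frac1{qT}\Bigl(\frac{|\mu'(z)|^q}{|\mu'|_q^q}-1\Bigr).
\]
The term with $|u|^p$ is omitted if $p=\infty$. Then $\kappa$ is nondecreasing,
$0\le\kappa\le1$, $\chi\in C(\T)$, and $\av(\chi)=0$. Young's inequality gives
\begin{equation}\label{young}
\Lambda^{-1}|u(t)\mu'(z)|\le\dot\kappa(t)+\chi(z).
\end{equation}

Choose a real $b\in C_c^\infty(\delta/2,\delta)$ with $\int b^2=1$, and put
\[
f_t(\xi)=\int_{-\infty}^{|\xi|-\kappa(t)}b(s)^2ds,\qquad
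b_t^\pm(\xi)=b(\pm\xi-\kappa(t)).
\]
Then $\partial_tf_t=-\dot\kappa\,((b_t^+)^2+(b_t^-)^2)$ and
$\partial_\xi f_t=(b_t^+)^2-(b_t^-)^2$. We use~\eqref{heis} with
$A=f_t(P/\Lambda)$, and apply part~2) of Lemma~\ref{lem_comm} to $f_t-1$ and to
$b_t^\pm$. This yields
\[
\frac d{dt}\langle f_t(P/\Lambda)\rangle\le
\sum_\pm\int_\T\Bigl(\pm\frac{u\mu'}\Lambda-\dot\kappa\Bigr)
|b_t^\pm(P/\Lambda)\phi|^2dz
+\frac{C|u|}\Lambda\Bigl(\frac1\Lambda+\frac1M+\|\one_\Sigma\phi\|\Bigr).
\]
By~\eqref{young} and Lemma~\ref{lem_equi}, the time integral of the sum is at
most $o(1)$. The function $t\mapsto\|\one_\Sigma\phi\|$ is bounded by $1$. Since
$q<\infty$, it tends to zero in $L^q(0,T)$ by Lemma~\ref{lem_wall}. By H\"older's
inequality, the time integral of the last term is therefore at most $C/M+o(1)$.

At $t=0$, we have $\langle f_0(P/\Lambda)\rangle\to0$. As $M$ is arbitrary,
$\langle f_T(P/\Lambda)\rangle\to0$ at $t=T$. This proves the theorem, because
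$f_T\ge0$ and $f_T(\xi)=1$ for $|\xi|\ge1+\delta$.
\end{proof}

\begin{remark}\label{rem_energy}
For $\psi_0\in H^1_0$, Lemma~\ref{lem_mom} alone gives, in the original
variables,
\[
D_n(\mathcal R_r)\le\frac{\|\psi_0'\|+rT^{1/q}\|\mu'\|_\infty}{\pi(n+1)} .
\]
Accuracy $\varepsilon$ is then guaranteed with about
$rT^{1/q}\|\mu'\|_\infty/(\pi\varepsilon)$ modes. Theorem~\ref{thm_upper} removes
the factor $1/\varepsilon$ and replaces $\|\mu'\|_\infty$ by $\|\mu'\|_{L^q}$.
Its proof uses a moving cutoff, as in maximal velocity estimates
(cf.~\cite{APSS}), but in the momentum variable.
\end{remark}

\section{Concentration of the position density}\label{sec_conc}

Here we localize the particle in an arbitrarily short time. The controls may be
large, but they do not depend on $r$. The use of short strong pulses to generate
transport is borrowed from small-time control theory~\cite{DN,BP}.

Let $\mathcal M$ be the set of probability measures $\nu$ on $[0,\pi]$ with the
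following property: for each $\tau>0$ and each weak neighborhood of $\nu$, some
piecewise constant control of duration at most $\tau$ steers $\psi_0$ to a state
$\psi$ such that $|\psi|^2dz$ lies in this neighborhood. The set $\mathcal M$ is
weakly closed and contains $|\psi_0|^2dz$. For $s\in\R$, define a continuous map
of $[0,\pi]$ into itself by
\[
\Phi_s(z)=\dist\bigl(z+s\mu'(z),\,2\pi\Z\bigr),
\]
with one-sided derivatives at the endpoints.

\begin{lemma}\label{lem_push}
If $\nu\in\mathcal M$ and $s\in\R$, then $(\Phi_s)_*\nu\in\mathcal M$.
\end{lemma}

\begin{proof}
Let $\psi$ be a fixed state, extended oddly, and put
$\psi_t=e^{-itP^2}e^{is\mu/(2t)}\psi$. Since
$e^{itP^2}e^{ihz}e^{-itP^2}=e^{ith^2}e^{ihz}e^{2ihtP}$, we have
\[
\int_\T e^{ihz}|\psi_t|^2dz=e^{ith^2}\int_\T e^{ihz}
e^{is(\mu(z+2ht)-\mu(z))/(2t)}\psi(z+2ht)\overline{\psi(z)}\,dz .
\]
As $t\to0^+$, this tends to $\int_\T e^{ih(z+s\mu'(z))}|\psi|^2dz$. The functions
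$\cos hz$ span a dense subspace of $C[0,\pi]$. Hence $|\psi_t|^2dz$ converges
weakly on $[0,\pi]$ to $(\Phi_s)_*(|\psi|^2dz)$.

For a fixed $a\in\R$, the constant control $a/\tau$ of duration $\tau$ has the
propagator $e^{-i(\tau P^2-a\mu)}$, which converges strongly to $e^{ia\mu}$ as
$\tau\to0$. So $\psi_t$ is approximately reachable from $\psi$ in time at most
$2t$. The lemma follows because $(\Phi_s)_*$ is weakly continuous.
\end{proof}

\begin{lemma}\label{lem_conc}
Under condition~\eqref{H}, the set $\mathcal M$ contains the Dirac measure at
some point $z_0\in(0,\pi)$ with $\mu'(z_0)\ne0$.
\end{lemma}

\begin{proof}
Reflecting the interval and changing the signs of $\mu$ and $u$ if necessary, we
may assume that $\mu'(0)>0$ and $-\mu'(0)<\mu'(\pi)\le\mu'(0)$. Choose
$a\in(0,\pi)$ such that $\mu'>0$ on $[0,a]$. Put
\[
I=[0,a),\qquad Z=\{z\in[0,\pi]:\mu'(z)=0\},\qquad
\mathcal M_0=\{\nu\in\mathcal M:\nu(Z)=0\}.
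\]
The set $Z$ is Lebesgue null, so $\mathcal M_0$ is nonempty. By Fubini's theorem,
\begin{equation}\label{aes}
\nu\in\mathcal M_0\quad\Longrightarrow\quad
(\Phi_s)_*\nu\in\mathcal M_0\ \text{ for almost every }s .
\end{equation}
We shall prove that $m:=\sup_{\nu\in\mathcal M_0}\nu(I)$ equals $1$.

\emph{Step 1: the gradient flow.} Call the endpoint $0$ absorbing, and call $\pi$
absorbing if $\mu'(\pi)<0$. Let $S_t$ be the flow of $\dot z=-\mu'(z)$ on
$[0,\pi]$, stopped at the absorbing endpoints. Then $(\Phi_{-t/N})^N\to S_t$
pointwise as $N\to\infty$. Indeed, these iterates form the Euler scheme until
they come within $O(1/N)$ of an absorbing endpoint, and they stay within $O(1/N)$
of it afterwards. Thus $\mathcal M$ is invariant under $(S_t)_*$. Since $\mu'$ is
Lipschitz, $S_t$ preserves the complement of $Z$, and so $\mathcal M_0$ is
invariant as well. Each trajectory is either absorbed in finite time or converges
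to a point of $Z$. Moreover, $S_t(I)=\{0\}$ for large $t$.

\emph{Step 2: each $\nu\in\mathcal M_0$ gives mass at most $m$ to the set of
absorbing endpoints.} This is clear unless $\beta:=\mu'(\pi)/\mu'(0)\in(-1,0)$.
In that case, $Z\ne\emptyset$. In terms of the continuous periodic function
$|\mu'|$ and the variable $y=s\mu'(0)$,
\[
|\mu'(\Phi_s(0))|=|\mu'|(y),\qquad |\mu'(\Phi_s(\pi))|=|\mu'|(\pi+\beta y).
\]
These two functions of $y\in\R$ have different zero sets, because the lengths of
their longest zero-free intervals differ by the factor $|\beta|$. So exactly one
of them vanishes at some point $y_0$. Its quotient by the other is continuous
near $y_0$, zero at $y_0$, and positive almost everywhere. This quotient must
take an irrational value.

For the corresponding $s$, the numbers $\mu'(\Phi_s(0))$ and $\mu'(\Phi_s(\pi))$
are rationally independent. By Kronecker's theorem, there is an $s'$ such that
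$\Phi_{s'}\circ\Phi_s$ maps both endpoints into $I$. This condition on $(s,s')$
is open, as $I$ is open in $[0,\pi]$. By~\eqref{aes}, we can perturb $s$ and then
$s'$ so that $(\Phi_{s'}\circ\Phi_s)_*\nu\in\mathcal M_0$. Hence
$\nu(\{0,\pi\})\le m$.

\emph{Step 3: the remaining mass.} Fix $\gamma>0$ and put
\[
E=\{z\in[0,\pi]:0<|\mu'(z)|<a\mu'(0)/(2\pi)\}.
\]
Take a measure in $\mathcal M_0$ that gives mass greater than $m-\gamma$ to $I$,
and apply $S_t$ with a large $t$. By Steps~1 and~2, we obtain
$\nu\in\mathcal M_0$ with
\[
\nu(\{0\})>m-\gamma,\qquad \nu(E)>1-m-\gamma .
\]
Let $s_j=2\pi j/\mu'(0)$, $j\in\mathbb N$. Then $\Phi_{s_j}(0)=0$. For $z\in E$,
the points $z+s_j\mu'(z)$ form an orbit of a rotation of $\T$ by a nonzero angle
of modulus less than $a$. This orbit is equidistributed either on $\T$ or on a
regular grid of mesh less than $a$. In both cases, it visits the arc $(-a,a)$
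with limiting frequency at least $a/(2\pi)$. By dominated convergence, some
$s=s_j$ satisfies
\[
\nu(\Phi_s^{-1}(I))>m-\gamma+\frac a{2\pi}(1-m-\gamma).
\]
The left-hand side is lower semicontinuous in $s$ by Fatou's lemma. So the
inequality also holds for some $s$ with $(\Phi_s)_*\nu\in\mathcal M_0$, and then
its left-hand side is at most $m$. Letting $\gamma\to0$, we conclude that $m=1$.

By Step~1 and the closedness of $\mathcal M$, the Dirac measure at $0$ belongs to
$\mathcal M$. A suitable $\Phi_s$ moves it to $z_0=a/2$.
\end{proof}

\section{Resonant acceleration}\label{sec_acc}

We accelerate the localized particle by a periodic field whose phase follows its
classical position. The mechanism is the phase stability known from particle
accelerators~\cite{Mc} and from autoresonant excitation~\cite{MF}. We need a
quantum version that remains valid over a number of crossings of order $r$, in
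the presence of the corners of $\mu$.

A family of unit vectors $\phi_r\in L^2(\T)$ is called \emph{focused at
$(\theta_r,k_r)$ on the scale $S_r$} if, as $r\to\infty$,
\[
\|(e^{i(z-\theta_r)}-1)\phi_r\|\to0,\qquad
\sum_{|j-k_r|>\gamma S_r}|\widehat{(\phi_r)}_j|^2\to0\quad\text{for each }\gamma>0 .
\]
The index $r$ will usually be omitted.

\begin{lemma}\label{lem_bucket}
Let $w$ be a real trigonometric polynomial with $\av(w\mu')=1$ and
$\av(w'\mu')>0$. Let $F$, $k_0$, $\theta_0$ depend on $r$, with $F\to\infty$ and
$k_0/\sqrt F\to\infty$. Put
\[
k(t)=k_0+Ft,\qquad \theta(t)=\theta_0+2k_0t+Ft^2,\qquad u(t)=Fw(\theta(t)).
\]
Let $\phi$ solve~\eqref{circle}. Assume that $\|P\phi(0)\|\le Ck_0$ and that
$\phi(0)$ is focused at $(\theta_0,k_0)$ on the scale $\sqrt F$. Then
$\|P\phi(t)\|\le C'k(t)$, and $\phi(t)$ is focused at $(\theta(t),k(t))$ on the
scale $\sqrt F$, uniformly in $t\in[0,T]$.
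\end{lemma}

\begin{proof}
The first assertion follows from Lemma~\ref{lem_mom}. It implies that
$\|\phi(t)\|_\infty^2\le Ck(t)$. Put $\hbar=F^{-1/2}$ and
$\lambda(t)=1/(2\hbar k(t))$. Then
\[
\lambda(0)\to0,\qquad \hbar\dot\theta=1/\lambda,\qquad \hbar\dot\lambda=-2\lambda^2 .
\]

\emph{Step 1: an observable in the moving frame.} Define
\[
\varrho(t,y,\eta)=e^{-ik\hbar\eta}\,\phi(t,\theta+y+\hbar\eta/2)\,
\overline{\phi(t,\theta+y-\hbar\eta/2)},\qquad y\in\T,\ \eta\in\R,
\]
and $(b,\varrho)=\iint b\varrho\,dy\,d\eta$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{pair}
|(b,\varrho)|\le\int\sup_y|b(y,\eta)|\,d\eta .
\end{equation}
The function $v(y)=\av\bigl(w(\cdot)\mu(\cdot+y)\bigr)$ is a trigonometric
polynomial with $v'(0)=1$ and $v''(0)<0$. Hence $V(y)=y-v(y)+v(0)$ has a
nondegenerate minimum $V(0)=0$.

Take a smooth function $\Gamma$ of sufficiently small support, with $\Gamma(0)=1$
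and $0\le\Gamma<1$ elsewhere. Put $G(y,\xi)=\Gamma(\xi^2+V(y))$ for $y$ near $0$,
and extend it by zero. Then $G\in C_c^\infty(\T\times\R)$, $G$ equals $1$ only at
the origin, and $2\xi\partial_yG=V'\partial_\xi G$. Therefore
\begin{equation}\label{g}
g(y,\eta)=\frac1{2\pi}\int G(y,\xi)e^{-i\xi\eta}d\xi
\qquad\text{satisfies}\qquad 2\partial_y\partial_\eta g=\eta V'g .
\end{equation}
We claim that
\begin{equation}\label{conserv}
\bigl|(g,\varrho(t))-(g,\varrho(0))\bigr|\le C\bigl(\hbar+\lambda(0)^{1/2}\bigr),
\qquad 0\le t\le T .
\end{equation}

The constant in~\eqref{conserv} will depend on $\mu$ only through $v$ and through
bounds for $\|\mu\|_\infty$, $\|\mu'\|_\infty$, and the total variation of
$\mu'$. The de la Vall\'ee Poussin means of $\mu$ of high order converge
uniformly to $\mu$, leave $v$ unchanged, and increase these three quantities at
most threefold. We may also replace $\phi(0)$ by its Fourier partial sums. So, in
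proving~\eqref{conserv}, we assume that $\mu$ and $\phi$ are smooth and that
$\|\mu''\|_{L^1}\le C$.

\emph{Step 2: the oscillating terms.} Let
$W_0[w](\theta,y)=w(\theta)\mu(\theta+y)-v(y)$, and let $W_1[w]$ and $W_2[w]$ be
its successive primitives in $\theta$ with zero mean. The same notation applies
to any trigonometric polynomial in place of $w$. From
$\partial_yW_0[w]=\partial_\theta W_0[w]-W_0[w']$ we get
\[
\partial_yW_{j+1}[w]=W_j[w]-W_{j+1}[w'] .
\]
By induction on $j$, uniformly in $\theta$,
\begin{equation}\label{Wj}
\|\partial_y^aW_j\|_{L^\infty_y}\le C\quad(a\le j+1),\qquad
\|\partial_y^{j+2}W_j\|_{L^1_y}\le C,\qquad j=0,1,2 .
\end{equation}
For a function $f(y)$, put
$\nabla_\hbar f=\hbar^{-1}\bigl(f(y+\hbar\eta/2)-f(y-\hbar\eta/2)\bigr)$. Define
\[
Y_j=\nabla_\hbar W_j[w],\qquad L=2\partial_y\partial_\eta-\eta+\nabla_\hbar v .
\]
By~\eqref{Wj},
\begin{equation}\label{Yj}
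|\partial_y^a\partial_\eta^cY_j|\le C(1+|\eta|)\quad
\text{for }a,c\le j,\ \text{ except for }a=c=j=2 .
\end{equation}
Every derivative of $\nabla_\hbar v$ satisfies the same bound. By~\eqref{g},
$Lg=(\nabla_\hbar v-\eta v')g$. As $|\nabla_\hbar v-\eta v'|\le C\hbar^2|\eta|^3$,
we obtain
\begin{equation}\label{Lg}
|(Lg,\varrho)|\le C\hbar^2 .
\end{equation}

\emph{Step 3: averaging to second order.} The product
$R=\phi(z+\hbar\eta/2)\overline{\phi(z-\hbar\eta/2)}$ satisfies
$\partial_tR=2i\hbar^{-1}\partial_z\partial_\eta R+i\hbar u(\nabla_\hbar\mu)R$.
Substituting $R=e^{ik\hbar\eta}\varrho(t,z-\theta,\eta)$ and using
$\dot\theta=2k$ and $\dot k=\hbar^{-2}$, we find
\[
\hbar\,\partial_t\varrho=i(L+Y_0)\varrho .
\]
Consider the corrected test function
\[
b=g-i\lambda Y_1g+\lambda^2g_2,\qquad g_2=-L(Y_2g)-\tfrac12Y_1^2g .
\]
Since $\partial_\theta Y_{j+1}=Y_j$, and $L$ does not depend on $\theta$,
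\[
\lambda^{-1}\partial_\theta b+i(L+Y_0)b=iLg+i\lambda^2(L+Y_0)g_2 .
\]
The operator $L$ is symmetric for the bilinear pairing $(\cdot,\cdot)$.
Consequently,
\begin{equation}\label{db}
\frac d{dt}(b,\varrho)=\frac i\hbar(Lg,\varrho)
+\frac{\lambda^2}\hbar\bigl(i(L+Y_0)g_2+2iY_1g-4\lambda g_2,\ \varrho\bigr).
\end{equation}

Expand the last pairing by the Leibniz rule. The function $g$ and its derivatives
decay rapidly in $\eta$. By~\eqref{pair} and~\eqref{Yj}, all the terms are
$O(1)$, except for a multiple of $(g\,\partial_y^2\partial_\eta^2Y_2,\varrho)$.
Here $\partial_y^2\partial_\eta^2Y_2=\frac{\hbar^2}4\nabla_\hbar\partial_y^4W_2$.
Applying the Cauchy--Schwarz inequality on unit intervals in $\eta$, we have
\[
\sup_z\int\frac{|\phi(z\pm\hbar\eta)|}{1+\eta^2}\,d\eta\le C\hbar^{-1/2}.
\]
After the changes of variables $y\mapsto y\pm\hbar\eta/2$, the exceptional term
is therefore bounded by
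\[
C\hbar\,\|\partial_y^4W_2\|_{L^1_y}\,\|\phi\|_\infty\,\hbar^{-1/2}
\le C(\hbar k)^{1/2}\le C\lambda^{-1/2}.
\]
Together with~\eqref{Lg} and $\lambda^2/\hbar=-\dot\lambda/2$, this shows that
the right-hand side of~\eqref{db} is at most
$C\hbar+C|\dot\lambda|\lambda^{-1/2}$ in modulus. Integrating in time and using
$|(b-g,\varrho)|\le C\lambda$, we get~\eqref{conserv}.

\emph{Step 4: conclusion.} A shift of $y$ by $\hbar\eta/2$ gives
\begin{equation}\label{op}
(g,\varrho)=\int\bigl\langle g(z-\theta,\eta)\,e^{i\eta\hbar(P-k)}\phi,\phi\bigr\rangle
\,d\eta+O(\hbar).
\end{equation}
The focusing of $\phi(0)$ thus implies $(g,\varrho(0))\to G(0,0)=1$.
By~\eqref{conserv}, $(g,\varrho(t))\to1$ uniformly in $t$.

Take any sequence $r\to\infty$ and any times $t_r\in[0,T]$. We use the existence
theorem for Wigner measures (\cite{LPa}, \cite[Chap.~5]{Zw}). It provides a
subsequence and a nonnegative measure $\nu$ on $\T\times\R$, of mass at most $1$,
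such that
\[
(\tilde g,\varrho(t_r))\to\int\tilde G\,d\nu
\quad\text{for all }\tilde G\in C_c^\infty(\T\times\R),
\]
where $\tilde g$ is obtained from $\tilde G$ by the integral in~\eqref{g}. The
theorem is applied to $e^{-i\lfloor k\rfloor y}\phi(\theta+y)$. The fractional
part of $k$ changes the pairings by $O(\hbar)$.

Since $\int G\,d\nu=1$, the measure $\nu$ is the Dirac measure at the origin. Let
$\zeta\in C_c^\infty(-\gamma,\gamma)$, $0\le\zeta\le1$, and $\zeta(0)=1$.
Using~\eqref{op} for the symbols $\zeta(\xi)$ and $\zeta(\xi)\cos y$, we obtain
first $\langle\zeta(\hbar(P-k))\rangle\to1$ and then
$\langle\cos(z-\theta)\rangle\to1$. This is the required focusing. It is uniform
in $t$ because the times $t_r$ were arbitrary.
\end{proof}

We now choose the waveform. For each $\delta>0$, there is a real trigonometric
polynomial $w$ such that
\begin{equation}\label{w}
\av(w\mu')=1,\qquad \av(w'\mu')>0,\qquad |w|_p\,|\mu'|_q<1+\delta .
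\end{equation}
Indeed, a normalized Fej\'er mean of $|\mu'|^{q-1}\operatorname{sign}\mu'$ of high
order satisfies the first and third conditions. It is odd, so $\av(w'\mu')=0$.
Add to it a small multiple of $\cos h\theta$, where $\av(\mu'\sin h\theta)\ne0$.
This does not change $\av(w\mu')$, and one choice of sign gives the second
condition.

We also note that, if $\dot\theta=2k$ with $k$ positive and increasing, then
integration by parts gives
\begin{equation}\label{avg}
\int_{t_1}^{t_2}f(\theta(t))\,dt=(t_2-t_1)\av(f)+O\bigl(1/k(t_1)\bigr)
\quad\text{for each }f\in L^\infty(\T).
\end{equation}

\begin{lemma}\label{lem_control}
Assume~\eqref{H}, let $w$ satisfy~\eqref{w}, and put
\[
F=\frac r{(1+\delta)T^{1/p}|w|_p},\qquad\text{so that}\quad
FT\ge\frac\Lambda{(1+\delta)^2}.
\]
For large $r$, there are a control $u_r\in K_r$, a time $\tau_r\to0$, and a unit
$H^1$ solution $\phi$ of~\eqref{circle} on $[\tau_r,T]$ with control $u_r$, such
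that the following holds uniformly on $[\tau_r,T]$:
\begin{enumerate}
\item[1)] $u_r(t)=Fw(\theta(t))$, where $\dot\theta=2k$, $\dot k=F$, and
$k(\tau_r)\ge r^{5/8}$;
\item[2)] $\phi(t)$ is focused at $(\theta(t),k(t))$ on the scale $\sqrt F$;
\item[3)] the solution of~\eqref{sys} with control $u_r$ satisfies
$\bigl\|\psi(t)-i\sum_{j\ge\sqrt r}\hat\phi_j(t)e_j\bigr\|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The control consists of four consecutive stages.

\emph{Localization.} By Lemma~\ref{lem_conc}, for each small $\sigma>0$, a bounded
control of duration at most $\sigma$ steers $\psi_0$ to within $\sigma$ of a unit
vector $\phi^0\in C_c^\infty(z_0-\sigma,z_0+\sigma)$. We let $\sigma=\sigma_r$
tend to zero so slowly that $\sigma\ge r^{-1/20}$, and that both the amplitude of
this control and $\|P\phi^0\|$ are at most $r^{1/8}$. From now on, $\phi$ is the
solution on $\T$ that starts from $\phi^0$ extended by zero. By unitarity, $\psi$
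stays within $\sigma$ of the function~\eqref{odd}.

\emph{Initial impulse.} Put $k_0=\sigma^{-1/2}r^{3/8}$ and $t_0=r^{-1/2}$, so that
$k_0t_0\le\sigma^2$. Apply the constant control $k_0/(t_0\mu'(z_0))=O(r^{9/10})$
for the time $t_0$. During this stage, $\|P\phi\|\le Ck_0$ by
Lemma~\ref{lem_mom}, and hence $|\frac d{dt}\langle e^{iz}\rangle|\le Ck_0$
by~\eqref{heis}. It follows that
\[
\|(e^{i(z-z_0)}-1)\phi\|^2\le\sigma^2+Ck_0t_0\le C\sigma^2 .
\]
As $z_0$ is an interior point, $|\mu'(z)-\mu'(z_0)|\le C|e^{i(z-z_0)}-1|$. We
apply Lemma~\ref{lem_mom} with a function $k$ increasing linearly from $0$ to
$k_0$. At the end of the stage,
\[
\|(P-k_0)\phi\|\le r^{1/8}+Ck_0\sigma=o(r^{3/8}).
\]
So $\phi$ is focused at $(z_0,k_0)$ on the scale $r^{3/8}$, and
$k_0/r^{3/8}\to\infty$.

\emph{Preliminary acceleration.} Apply Lemma~\ref{lem_bucket} with $r^{3/4}$ in
place of $F$ for the time $r^{-1/8}$. This stage ends at a time $\tau_r\to0$,
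with $k\ge r^{5/8}$ and $\|P\phi\|\le Ck$. The state is focused on the scale
$r^{3/8}$, and therefore also on the scale $\sqrt F$.

\emph{Main acceleration.} Now $k/\sqrt F\to\infty$, and we apply
Lemma~\ref{lem_bucket} with the force $F$ until time $T$. This gives parts~1)
and~2). Part~3) follows from~\eqref{odd}, since part~2) implies
$\sum_{j<\sqrt r}|\hat\phi_j(t)|^2\to0$.

The amplitude of the control in the first three stages is $o(r)$. Its $L^p$ norm
in the last stage is at most $r/(1+\delta)+o(r)$. This follows from~\eqref{avg}
if $p<\infty$, and from the definition of $F$ if $p=\infty$. Hence $u_r\in K_r$
for large $r$.
\end{proof}

\section{Lower estimate of the $n$-width}\label{sec_lower}

Reaching a high level does not by itself give a lower estimate of order
$\Lambda$. Indeed, Lemma~\ref{lem_control} locates the state only within a window
of $o(\sqrt r)$ levels, and it says nothing about the structure inside this
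window. The missing information comes from the probability flux. Almost all the
mass must pass through almost every level, and it cannot do so too quickly.

\begin{lemma}\label{lem_flux}
Let $c:\Z\to[0,1]$ be summable, $f(j)=\sum_{l<j}c(l)$, and $J=i[f(P),\mu]$. There
is a constant $C$, depending only on $\mu$, such that:
\begin{enumerate}
\item[1)] $\|J\|\le C$;
\item[2)] if $\phi$ is a unit vector supported in $|z-\theta|\le\sigma$, where
$\dist(\theta,\pi\Z)>2\sigma$, then
\[
|\langle J\rangle-\mu'(\theta)\langle c(P)\rangle|\le C\sigma^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $f$ is $1$-Lipschitz, so $\|[f(P),e^{ihz}]\|\le|h|$. Summing the
Fourier series and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{H2}
\|[f(P),m]\|\le C\|m''\|_{L^2}\quad\text{for }m\in H^2(\T).
\end{equation}

Part~1): the function $B(z)=\sum_{h\ne0}h^{-2}e^{ihz}$ is a quadratic polynomial
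on $[0,2\pi]$, and its derivative jumps at $0$. Therefore $\mu$ is the sum of an
$H^2(\T)$ function and a linear combination of $B(z)$ and $B(z-\pi)$. It suffices
to estimate $[f(P),B]$, whose matrix has the entries $(f(j)-f(l))/(j-l)^2$ for
$j\ne l$ and a zero diagonal.

Extend $f$ piecewise linearly to $\R$. By Calder\'on's commutator
theorem~\cite{Ca}, the operator on $L^2(\R)$ with the kernel
\[
\one_{\{|s-s'|>1\}}\,\frac{f(s)-f(s')}{(s-s')^2}
\]
has norm at most $C\|f'\|_\infty$. On the square $[j,j+1)\times[l,l+1)$, this
kernel differs from the corresponding matrix entry by $O((1+|j-l|)^{-2})$.
Testing on step functions and applying Schur's test to the difference, we obtain
part~1).

Part~2): the number $\langle J\rangle$ depends only on the values of $\mu$ on the
support of $\phi$. Put $y=z-\theta$, and take $\zeta\in C_c^\infty(-2,2)$ equal
to $1$ on $[-1,1]$. On the support of $\phi$,
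\[
\mu=\mu(\theta)+\mu'(\theta)\sin y+m,\qquad
m=\zeta(y/\sigma)\bigl(\mu(\theta+y)-\mu(\theta)-\mu'(\theta)\sin y\bigr).
\]
The function $m''$ is bounded by $C$ and supported in an interval of length
$4\sigma$. So $m$ contributes $O(\sigma^{1/2})$ by~\eqref{H2}. Finally,
$[f(P),e^{iy}]=e^{iy}c(P)$, and hence
\[
\langle i[f(P),\sin y]\rangle=\operatorname{Re}\langle c(P)\phi,e^{-iy}\phi\rangle
=\langle c(P)\rangle+O(\sigma). \qedhere
\]
\end{proof}

\begin{theorem}\label{thm_lower}
Let $\mu\in C^2[0,1]$ be real and satisfy~\eqref{H}, and let $1<p\le\infty$. If
$n=n(r)$ and $n/\Lambda_r\to x\in[0,1)$, then
\[
\liminf_{r\to\infty}D_n(\mathcal R_r)\ge
\liminf_{r\to\infty}d_n(\mathcal R_r)\ge\sqrt{1-x}.
\]
\end{theorem}

\begin{proof}
Let $X$ be a linear subspace of dimension at most $n+1$, and let $\Pi$ be the
orthogonal projection onto it. All the terms $o(1)$ below are uniform in $X$. Put
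$c(j)=\|\Pi e_j\|^2$ for $j\ge1$, and $c(j)=0$ for $j\le0$. Then $0\le c\le1$,
and the function $f$ of Lemma~\ref{lem_flux} satisfies
$0\le f\le\operatorname{tr}\Pi\le n+1$.

Fix $\delta>0$, take $u_r$ and $\phi$ from Lemma~\ref{lem_control}, and put
$\ell=r^{-1/4}$. By~\eqref{heis}, $\frac d{dt}\langle f(P)\rangle=u_r\langle J\rangle$.
Hence
\[
F\int_{\tau_r}^{T-\ell}w(\theta(t))\langle J\rangle\,dt\le n+1 .
\]
For each fixed $\sigma>0$, the focusing shows that $\phi(t)$ is within $o(1)$ of
a unit vector supported in $|z-\theta(t)|\le\sigma$. By~\eqref{avg}, the times at
which $\dist(\theta(t),\pi\Z)\le2\sigma$ have measure $O(\sigma)+o(1)$. We use
part~1) of Lemma~\ref{lem_flux} at these times, and both parts at the other
times. As $\sigma$ is arbitrary,
\begin{equation}\label{fluxint}
\int_{\tau_r}^{T-\ell}(w\mu')(\theta(t))\,\langle c(P)\rangle\,dt
\le\frac{n+1}F+o(1).
\end{equation}

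The weight $w\mu'$ is almost nonnegative. Indeed, by~\eqref{w} and H\"older's
inequality, its negative part has the mean value
$\frac12(\av(|w\mu'|)-1)\le\delta/2$. Let $c_*$ be the minimum of
$\langle c(P)\rangle$ on $[\tau_r,T-\ell]$, attained at $t_*$. Since
$0\le\langle c(P)\rangle-c_*\le1$, formula~\eqref{avg} shows that the left-hand
side of~\eqref{fluxint} is at least $T(c_*-\delta/2)-o(1)$. Thus the numbers
$a_j=i\hat\phi_j(t_*)$ satisfy
\begin{equation}\label{cstar}
\sum_{j\ge\sqrt r}|a_j|^2\|\Pi e_j\|^2\le c_*\le(1+\delta)^2x+\delta/2+o(1).
\end{equation}

It remains to remove the interference between different levels. For
$s\in[0,\ell]$, consider the control equal to $u_r(t-s)$ on $[s,s+t_*]$ and to
zero elsewhere. It belongs to $K_r$. We have
$\sup_{s\le\ell}\|e^{-isP^2}\psi_0-\psi_0\|\to0$. By unitarity and part~3) of
Lemma~\ref{lem_control}, the corresponding point of $\mathcal R_r$ is
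\[
\psi^s=\sum_{j\ge\sqrt r}a_je^{-i(T-t_*-s)j^2}e_j+o(1),
\]
uniformly in $s$.

The Montgomery--Vaughan inequality~\cite{MV} states that, for real frequencies
$\omega_j$ separated by at least $\gamma$,
\[
\frac1\ell\int_0^\ell\Bigl|\sum_j\alpha_je^{i\omega_js}\Bigr|^2ds
\le\Bigl(1+\frac{2\pi}{\ell\gamma}\Bigr)\sum_j|\alpha_j|^2 .
\]
We apply it to each coordinate in an orthonormal basis of $X$, with
$\omega_j=j^2$ and $\gamma=2\sqrt r$. As $\ell\gamma\to\infty$,
inequality~\eqref{cstar} gives an $s$ such that
\[
\dist(\psi^s,X)^2=1-\|\Pi\psi^s\|^2\ge1-(1+\delta)^2x-\delta/2-o(1).
\]
This bounds $D_{n+1}(\mathcal R_r)^2$ from below. Since $D_n\ge d_n\ge D_{n+1}$
and $\delta$ is arbitrary, the theorem is proved.
\end{proof}

\begin{remark}
Neither part of~\eqref{H} can simply be omitted from Theorem~\ref{thm_lower}. If
$\mu(z)=(z-1/2)^2$ and $\psi_0=e_1$, then only the modes of odd index are
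excited. By Theorem~\ref{thm_upper}, the width then tends to zero for every
$x>1/2$. Next, let $\mu$ equal a constant $\mu_0$ on an interval, and let
$\psi_0$ be smooth with support inside this interval. Then
$\exp(i\mu_0\int_0^tu)\psi_0$ solves~\eqref{sys} up to a residual of norm
$\|\psi_0''\|$. Hence $D_1(\mathcal R_r)\le T\|\psi_0''\|$ for all $r$, and the
lower estimate fails for small $T$.
\end{remark}

\section{Application to the effective dimension and the excitation cost}\label{sec_appl}

For $\varepsilon\in(0,1)$, let
$N_r(\varepsilon)=\min\{n:d_n(\mathcal R_r)\le\varepsilon\}$. The widths are
nonincreasing in $n$, so Theorems~\ref{thm_upper} and~\ref{thm_lower} give the
following answer to our question.

\begin{corollary}\label{cor_dim}
Let $\mu\in C^2[0,1]$ be real and satisfy~\eqref{H}. For each $T>0$,
$1<p\le\infty$, unit $\psi_0\in H$, and $\varepsilon\in(0,1)$,
\[
1-\varepsilon^2\le\liminf_{r\to\infty}\frac{N_r(\varepsilon)}{\Lambda_r}
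\le\limsup_{r\to\infty}\frac{N_r(\varepsilon)}{\Lambda_r}\le1 .
\]
\end{corollary}

The upper bound is attained by the first eigenfunctions. Thus, as $r\to\infty$, a
basis adapted to $\mu$, $T$, and $\psi_0$ can save at most the fraction
$\varepsilon^2$ of the $\Lambda_r$ dimensions. For the $L^2$ controls considered
in~\cite{ZFB}, we have $\Lambda_r=r\sqrt T/\pi$ if $\mu(z)=z$, and
$\Lambda_r=2r\sqrt T/(\pi\sqrt3)$ if $\mu(z)=z^2$. For the amplitude constraint
$|u|\le r$, the number $\Lambda_r$ is $rT/\pi$ times the total variation of
$\mu$ on $[0,1]$.

The same estimates solve an optimal control problem asymptotically. For
$\alpha\in(0,1)$, put
\[
\mathcal C_n(\alpha)=\inf\bigl\{\|u\|_{L^p(0,T)}:
\|\psi(T)-\Pi_n\psi(T)\|^2\ge\alpha\bigr\}.
\]

\begin{corollary}\label{cor_cost}
Under the assumptions of Corollary~\ref{cor_dim}, for each $\alpha\in(0,1)$,
\[
\lim_{n\to\infty}\frac{\mathcal C_n(\alpha)}n
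=\frac{\pi}{T^{1/q}\,\|\mu'\|_{L^q(0,1)}} .
\]
\end{corollary}

\begin{proof}
Fix $\delta>0$. If $\Lambda_r=n/(1+\delta)$ and $n$ is large, then no control in
$K_r$ achieves the probability $\alpha$, by Theorem~\ref{thm_upper}. If
$\Lambda_r=(1+\delta)^3n$, then the control of Lemma~\ref{lem_control} gives
$k(T)\ge F(T-\tau_r)\ge(1+\delta-o(1))n$. Since $\sqrt F=o(n)$, parts~2) and~3)
of that lemma imply $\|\Pi_n\psi(T)\|\to0$. It remains to let $\delta\to0$.
\end{proof}

\section{Conclusions and future work}\label{sec_concl}

For a particle in a box satisfying~\eqref{H}, with $1<p\le\infty$ and a fixed
time, we have located the dimension beyond which the width of the reachable set
vanishes in the limit of large controls. We are not aware of an earlier result
that determines this threshold.

The compactness of $\mathcal R_r$ in $H$, up to closure, goes back to Ball,
Marsden, and Slemrod~\cite{BMS}. The estimate of~\cite{ZFB} covers general
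bilinear systems and arbitrary bounded control sets under a smallness condition,
and it is an upper estimate only. The theorems on holomorphic maps by Cohen and
DeVore~\cite{CD}, improved by Li and Zhang~\cite{LZ}, describe the decay as
$n\to\infty$ for a fixed compact set of inputs. They do not address a growing,
noncompact ball of controls. The Gramian estimates of Redmann~\cite{Re} for
finite-dimensional bilinear systems allow large controls, at the price of a
factor exponential in the control energy.

The closest results on the number of modes are due to Boussa\"id, Caponigro, and
Chambrion~\cite{BCC}. For weakly coupled quantum systems, they give a sufficient
Galerkin dimension that is exponential in $\|u\|_{L^1}$, with finer estimates for
tridiagonal couplings. They control the error of the projected dynamics, whereas
we measure the approximation of the reachable states. For system~\eqref{sys},
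Theorem~\ref{thm_upper} improves on the energy estimate of
Remark~\ref{rem_energy}, and Theorem~\ref{thm_lower} shows that its constant is
optimal among all subspaces. In~\cite{BCC2}, the same authors show that, for
generic systems and $p>1$, approximate transfers between eigenstates have zero
$L^p$ cost when the time is free. Corollary~\ref{cor_cost} gives the leading term
of the cost of high excitation when the time is prescribed.

Several questions remain open. We have not determined the limit of the width for
$0<x\le1$, and so the factor $1-\varepsilon^2$ in Corollary~\ref{cor_dim} is not
claimed to be optimal. The case $p=1$ and the limit $T\to\infty$ with fixed $r$
are not covered by our proofs. In higher dimensions, the averaged force depends
on the classical orbit, and we expect the analogue of~\eqref{Lambda} to involve
the billiard dynamics of the domain.

\begin{thebibliography}{99}

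\bibitem{APSS} J.~Arbunich, F.~Pusateri, I.~M.~Sigal, and A.~Soffer.
Maximal speed of quantum propagation. \emph{Lett. Math. Phys.} 111, 2021.

\bibitem{BMS} J.~M.~Ball, J.~E.~Marsden, and M.~Slemrod.
Controllability for distributed bilinear systems.
\emph{SIAM J. Control Optim.} 20:575--597, 1982.

\bibitem{BL} K.~Beauchard and C.~Laurent.
Local controllability of 1D linear and nonlinear Schr\"odinger equations with
bilinear control. \emph{J. Math. Pures Appl.} 94:520--554, 2010.

\bibitem{BP} K.~Beauchard and E.~Pozzoli.
Examples of small-time controllable Schr\"odinger equations. arXiv:2407.05698.

\bibitem{BCC} N.~Boussa\"id, M.~Caponigro, and T.~Chambrion.
Weakly coupled systems in quantum control.
\emph{IEEE Trans. Automat. Control} 58:2205--2216, 2013.

\bibitem{BCC2} N.~Boussa\"id, M.~Caponigro, and T.~Chambrion.
Which notion of energy for bilinear quantum systems? arXiv:1302.0815.

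\bibitem{Ca} A.~P.~Calder\'on. Commutators of singular integral operators.
\emph{Proc. Natl. Acad. Sci. USA} 53:1092--1099, 1965.

\bibitem{CD} A.~Cohen and R.~DeVore. Kolmogorov widths under holomorphic
mappings. \emph{IMA J. Numer. Anal.} 36:1--12, 2016.

\bibitem{DN} A.~Duca and V.~Nersesyan.
Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger
equation. \emph{J. Eur. Math. Soc.} 27, 2025.

\bibitem{LPo} H.~J.~Landau and H.~O.~Pollak.
Prolate spheroidal wave functions, Fourier analysis and uncertainty, III.
\emph{Bell System Tech. J.} 41:1295--1336, 1962.

\bibitem{LZ} Y.~Li and G.~Zhang.
Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581.

\bibitem{LPa} P.-L.~Lions and T.~Paul. Sur les mesures de Wigner.
\emph{Rev. Mat. Iberoamericana} 9:553--618, 1993.

\bibitem{Mc} E.~M.~McMillan.
The synchrotron---a proposed high energy particle accelerator.
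\emph{Phys. Rev.} 68:143--144, 1945.

\bibitem{MF} B.~Meerson and L.~Friedland.
Strong autoresonance excitation of Rydberg atoms: the Rydberg accelerator.
\emph{Phys. Rev. A} 41:5233--5236, 1990.

\bibitem{MV} H.~L.~Montgomery and R.~C.~Vaughan. Hilbert's inequality.
\emph{J. London Math. Soc.} (2) 8:73--82, 1974.

\bibitem{Re} M.~Redmann.
Bilinear systems---a new link to $\mathcal H_2$-norms, relations to stochastic
systems and further properties. arXiv:1910.14427.

\bibitem{ZFB} A.~Zuyev, L.~Feng, and P.~Benner.
Estimates of the Kolmogorov $n$-width for nonlinear transformations with
application to distributed-parameter control systems. arXiv:2403.06029.

\bibitem{Zw} M.~Zworski. \emph{Semiclassical Analysis}.
American Mathematical Society, 2012.

\end{thebibliography}

\end{document}
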